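\documentclass[a4paper]{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Td}{\mathbb{T}^{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\gen}{\mathsf{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dv}{div}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title[Minimax rates beyond source conditions]{Minimax rates beyond
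source conditions, and a phase space formula for a class of
non-elliptic inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study linear inverse problems under Gaussian white noise when
smoothness is not aligned with the singular system of the operator.
For any compact ellipsoid and any bounded operator, the estimation
error, the separation radius for testing and the deterministic error
are determined, up to absolute constants, by the $\ell_1$, $\ell_2$
and $\ell_\infty$ norms of the positive eigenvalues of one operator
pencil. The main result evaluates the estimation and testing rates on
Sobolev balls of the torus, for operators governed by a
pseudodifferential system with real principal symbols. The system must
be subelliptic, or scalar with a loss of at most one derivative; its
zeros may be degenerate. The rates are given by phase space integrals
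involving iterated Poisson brackets. Support constraints are admitted
if these integrals do not concentrate at the boundary. For the
linearized Darcy problem in dimension $d\ge2$, with $H^s$
perturbations supported away from the boundary and from critical
points, the minimax estimation rate is $\sigma^{2s/(2s+d+3)}$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $X$ and $Y$ be real separable Hilbert spaces. An element $f\in X$
is to be recovered from
\begin{equation}\label{eq:model}
 y^\sigma=Tf+\sigma\dot W,
\end{equation}
where $\dot W$ is Gaussian white noise on $Y$ and $\sigma>0$. We know
that $f$ lies in an \emph{ellipsoid} $\Theta$, the closed unit ball of
a Hilbert space $V$ which is compactly embedded in $X$. The operator
$T\colon V\to Y$ is linear and bounded.

Suppose first that $\Theta$ is a general source set, the image of the
unit ball of $X$ under $\varphi(T^*T)$, and that $T$ has singular
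numbers $s_j$. Ding and Math\'e \cite{DM} proved that the minimax
error then agrees, within a factor $2.2$, with
\begin{equation}\label{eq:DM}
 \inf_D\Bigl(\varphi^2(s_{D+1}^2)
   +\sigma^2\sum_{j\le D}s_j^{-2}\Bigr)^{1/2}.
\end{equation}
They compared this with the formulas for testing and for deterministic
noise, where the $\ell_1$ norm of $(s_j^{-2})_{j\le D}$ is replaced by
the $\ell_2$ and the $\ell_\infty$ norm.

In applications the smoothness class is usually a Sobolev ball, fixed
without regard to $T$. It can be traded for a source set if $T$ is
elliptic, that is, if $T$ smooths equally at all points and in all
directions. This fails for many coefficient problems with interior
data, whose linearizations have symbols with zeros, see \cite{KS}. Our
aim is to find what replaces \eqref{eq:DM} for such operators.

\begin{definition}[three errors]
The \emph{estimation error} is
\[
 e_1(\sigma)=\inf_{\hat f}\sup_{f\in\Theta}
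  \bigl(\E\norm{\hat f(y^\sigma)-f}^2\bigr)^{1/2}.
\]
The \emph{separation radius} $e_2(\sigma)$ is the infimum of all $r>0$
for which $f=0$ can be tested against
$\{f\in\Theta:\norm f\ge r\}$ with the two maximal error probabilities
adding up to at most $1/2$. The \emph{deterministic error} is the
modulus of continuity
$e_\infty(\sigma)=\sup\{\norm f:f\in\Theta,\ \norm{Tf}\le\sigma\}$.
\end{definition}

\begin{definition}[amplification factors]
For $r>0$ let $b_r(f)=\norm f^2-r^2\norm f_V^2$. Let
$w_j(r)\in[0,\infty]$ be the supremum of all $w>0$ such that
$b_r(f)>w\norm{Tf}^2$ for all $f\ne0$ in some $j$-dimensional subspace
of $V$, with $\sup\emptyset=0$. For $1\le q\le\infty$ put
\[
 \rho_q^2(r)=\norm{(w_j(r))_j}_{\ell_q},\qquad
 \Phi_q(\sigma)=\inf_{r>0}\bigl(r^2+\sigma^2\rho_q^2(r)\bigr)^{1/2}.
\]
\end{definition}

The number of positive $w_j(r)$ is the number $D(r)<\infty$ of
semi-axes of $\Theta$ exceeding $r$. For a source set they are the
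positive ones among the numbers $(1-r^2/\varphi^2(s_j^2))s_j^{-2}$,
and $\Phi_1$ is within a factor $\sqrt2$ of \eqref{eq:DM}. The
following reduction needs no relation between $T$ and $\Theta$.

\begin{theorem}\label{thm:abstract}
For all $\Theta$ and $T$ as above, and all $\sigma>0$,
\[
 \frac{\Phi_1}{2.2}\le e_1\le\Phi_1,\qquad
 \frac{\Phi_2}{\sqrt2}\le e_2\le5\,\Phi_2,\qquad
 \frac{\Phi_\infty}{\sqrt2}\le e_\infty\le\Phi_\infty .
\]
\end{theorem}

We now specify the problems for which we compute $\rho_q$. Let
$\Td=\R^d/2\pi\Z^d$, and let $\norm\cdot_t$ be the norm of $H^t(\Td)$.
Fix $s>0$ and a closed set $F\subset\Td$ with non-empty interior,
possibly $F=\Td$, and take
\begin{equation}\label{eq:sobolev}
 X=L^2(\Td),\qquad V=\{f\in H^s(\Td):\supp f\subset F\}.
\end{equation}
Here we use complex-valued functions and complex dimensions. This is
harmless: complexifying a real problem does not change the $w_j$, and
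regarding a complex problem as a real one lists each $w_j$ twice.

\begin{definition}[type of the operator]
Let $m\ge1$ and $0\le\gamma\le1$. Let $P_1,\dots,P_k$ be classical
pseudodifferential operators of order one on $\Td$ with real principal
symbols $p_1,\dots,p_k$. We call $T$ \emph{of type $(m,\gamma)$} if
\begin{equation}\label{eq:type}
 \norm{Tf}^2\asymp\sum_{j=1}^k\norm{P_jf}_{-m}^2+\norm f_{\gamma-m}^2,
 \qquad f\in V.
\end{equation}
\end{definition}

Thus $T$ smooths by $m-1$ derivatives away from the common zeros of
the $p_j$, and by at most $1-\gamma$ further derivatives at these
zeros. The case $\gamma>0$ is called subelliptic.

\begin{definition}[phase space integral]
For a word $I=(j_1,\dots,j_l)$ of length $\abs I=l\ge1$ let
$p_I=\{p_{j_1},\{p_{j_2},\dots,p_{j_l}\}\dots\}$ be the iterated
Poisson bracket. For $\xi\ne0$, $U\subset\Td$ and $N\ge2$ put
\begin{gather*}
 M(x,\xi)=\abs\xi^\gamma
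   +\sum_{I:\ \gamma\abs I\le1}\abs{p_I(x,\xi)}^{1/\abs I},\\
 \Sigma_q(U,N)=\int_U\int_{1\le\abs\xi\le N}
   \Bigl(\frac{\abs\xi^{m}}{M(x,\xi)}\Bigr)^{2q}d\xi\,dx .
\end{gather*}
For $k=1$ all brackets vanish, so $M=\abs\xi^\gamma+\abs{p_1}$.
\end{definition}

Our main result says that the function $\abs\xi^{-m}M(x,\xi)$ takes
the place of the singular numbers.

\begin{theorem}\label{thm:main}
In the setting \eqref{eq:sobolev} let $T$ be of type $(m,\gamma)$,
where $\gamma>0$ or $k=1$. Let $1\le q<\infty$ and let $U\supset F$ be
open. Then
\begin{equation}\label{eq:main}
 \rho_q^{2q}(r)\lesssim\Sigma_q(U,r^{-1/s})\qquad\text{as }r\to0 .
\end{equation}
Assume in addition that some compact subset $F_0$ of the interior of
$F$ satisfies
\begin{equation}\label{eq:interior}
 \Sigma_q(U,N)\lesssim\Sigma_q(F_0,N)\qquad\text{as }N\to\infty ,
\end{equation}
which is automatic for $F=\Td$. Then the two sides of \eqref{eq:main}
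are of the same order. Consequently, for estimation $(q=1)$ and for
testing $(q=2)$,
\begin{equation}\label{eq:rates}
 e_q^2(\sigma)\asymp\inf_{N\ge2}
   \bigl\{N^{-2s}+\sigma^2\,\Sigma_q(U,N)^{1/q}\bigr\}
   \qquad\text{as }\sigma\to0 .
\end{equation}
\end{theorem}

The constants may depend on all the data except $r$, $N$ and $\sigma$.
No assumption is made on the way in which the symbols vanish. For
simple zeros of one symbol we obtain the following rates.

\begin{corollary}
In the setting \eqref{eq:sobolev} let $T$ be of type $(m,0)$ with
$k=1$. Assume that $p_1$ has a zero over the interior of $F$, and that
$dp_1\ne0$ at all its zeros over $F$. Then, as $\sigma\to0$,
\[
 e_1\asymp\sigma^{\frac{s}{s+m+(d-1)/2}},\qquad
 e_2\asymp\sigma^{\frac{s}{s+m+(d-1)/4}},\qquad
 e_\infty\asymp\sigma^{\frac{s}{s+m}} .
\]
\end{corollary}

Compared with an elliptic operator which smooths by $m-1$ derivatives,
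the zeros cost half a derivative in estimation, three quarters in
testing, and a full derivative under deterministic noise.
Section~\ref{sec:examples} contains further examples and the
application to the Darcy problem.

\section{Proofs of the theorems}\label{sec:proof}

The argument has three parts.
\begin{enumerate}
\item The eigenvectors belonging to the $w_j(r)$ give a finite series
 estimator, a quadratic test, and hard rectangular subproblems. This
 proves Theorem~\ref{thm:abstract}.
\item On each dyadic frequency shell we average the unitary groups
 generated by the $P_j$ and their commutators. The averages act as
 approximate spectral cut-offs, and their traces can be computed even
 at degenerate zeros.
\item The traces bound the counting function of the $w_j(r)$ from
 above and, after integration, from below. This proves
 Theorem~\ref{thm:main}.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:abstract}}

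Fix $r>0$. For $\varepsilon>0$ let
$T_\varepsilon f=(Tf,\varepsilon f)\in Y\oplus V$. The inner product
$\scalar{T_\varepsilon f}{T_\varepsilon f'}$ is equivalent to that of
$V$, and in it $b_r$ is represented by a bounded self-adjoint
operator. Its positive spectral subspace has dimension $D=D(r)$. Let
$f_1,\dots,f_D$ be an orthonormal eigenbasis of this subspace, with
eigenvalues $w_1^\varepsilon\ge\dots\ge w_D^\varepsilon$. Then
\begin{equation}\label{eq:pencil}
 b_r(f)\le\sum_{j\le D}w_j^\varepsilon
   \scalar{T_\varepsilon f}{T_\varepsilon f_j}^2,\qquad f\in V .
\end{equation}
By the max-min principle the $w_j^\varepsilon$ are the amplification
factors of $T_\varepsilon$. Since finite-dimensional spheres are
compact, $w_j^\varepsilon\uparrow w_j(r)$ as
$\varepsilon\downarrow0$.

\emph{Upper bounds.} We may assume $w_1(r)<\infty$. Let
$Q=\sum_jw_j^\varepsilon\,Tf_j\otimes Tf_j$. This is the compression
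to $Y$ of an operator with eigenvalues $w_j^\varepsilon$, so its
Schatten $q$-norm is at most $\rho_q^2(r)$. For $\eta>0$ the right
side of \eqref{eq:pencil} is at most
$(1+\eta)\scalar{QTf}{Tf}+(1+\eta^{-1})w_1(r)\varepsilon^2\norm f_V^2$.
For small $\varepsilon$ we therefore have
\begin{equation}\label{eq:stability}
 \norm f^2\le(1+\eta)\bigl(r^2\norm f_V^2+\norm{Q^{1/2}Tf}^2\bigr),
 \qquad f\in V.
\end{equation}
As $\eta$ and $r$ are arbitrary, $e_\infty\le\Phi_\infty$ follows.

By \eqref{eq:stability}, the map $(rf,Q^{1/2}Tf)\mapsto f$ extends to
an operator $(R_1,R_2)\colon V\oplus Y\to X$ of squared norm at most
$1+\eta$. The estimator $\hat f=R_2Q^{1/2}y^\sigma$ is a series with
at most $D$ terms. Its error is $rR_1f-\sigma R_2Q^{1/2}\dot W$, with
mean square at most $(1+\eta)(r^2+\sigma^2\tr Q)$ on $\Theta$. Hence
$e_1\le\Phi_1$.

For testing put $a=\sigma^2\rho_2^2(r)$. If $a=0$, then $\Theta$ lies
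in the ball of radius $r$, and $e_2\le r$. Otherwise reject when
$\norm{Q^{1/2}y^\sigma}^2-\sigma^2\tr Q$ exceeds $3a$. This statistic
has mean $\mu=\norm{Q^{1/2}Tf}^2$ and variance at most $2a^2+4a\mu$.
By Chebyshev's inequality the test errs with probability at most
$2/9$, both for $f=0$ and for $\mu\ge24a$. Now \eqref{eq:stability}
gives $e_2^2\le(1+\eta)(r^2+24a)$, so $e_2\le5\Phi_2$.

\emph{Lower bounds.} Let $r_q=\sup\{r:\sigma\rho_q(r)>r\}$. Then
$\Phi_q^2\le2r_q^2$. Fix $0<r<r_q$. Since $\rho_q$ is non-increasing,
we can choose $\varepsilon$ with
$\sigma^2\norm{w^\varepsilon}_{\ell_q}>r^2$. It suffices to bound the
errors for $T_\varepsilon$, which carries more information than $T$.

Let $q=1$. Choose an orthonormal basis $(g_j)$ of the span of the
$f_j$ which is also orthogonal in $V$. The trace of $b_r$ on this span
does not depend on the basis, so
\[
 \sigma^2\sum_j\bigl(\norm{g_j}^2-r^2\norm{g_j}_V^2\bigr)>r^2 .
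\]
Thus $c=r^2/\sum_j\norm{g_j}^2$ satisfies $c<\sigma^2$, and all
vectors $\sqrt c\sum_j\pm g_j$ lie in $\Theta$. Give them the uniform
prior. The signs are observed independently, at signal-to-noise ratio
at most one, and they are independent under the posterior. Each has
expected posterior variance at least
$1-\E\tanh(1+\mathcal N(0,1))>0.44$; this is the constant $1/2.22$ of
\cite{DLM}. The Bayes risk is therefore at least
$0.44\,c\sum_j\norm{g_j}^2=0.44\,r^2$. It remains to note that
$2/0.44<2.2^2$.

Let $q\in\{2,\infty\}$, with conjugate exponent $q'$. Choose $c_j\ge0$
with $\norm c_{\ell_{q'}}=\sigma^2$ and
$\sum c_jw_j^\varepsilon>r^2$. For each sign vector $\tau$ the element
$f_\tau=\sum\tau_j\sqrt{c_j}f_j$ has $b_r(f_\tau)>r^2$. Hence
$t_\tau=r/\norm{f_\tau}<1$, and $t_\tau f_\tau$ is an element of
$\Theta$ of norm $r$. For $q=\infty$ we have
$\norm{Tf_\tau}\le\sigma$, so $e_\infty\ge r$. For $q=2$ use the
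uniform prior on the $t_\tau f_\tau$. Since $t_{-\tau}=t_\tau$, the
second moment of its likelihood ratio under $f=0$ is
\[
 \E_{\tau,\tau'}\cosh\Bigl(\frac{t_\tau t_{\tau'}}{\sigma^2}
    \sum_jc_j\tau_j\tau_j'\Bigr)
 \le\prod_j\cosh\frac{c_j}{\sigma^2}\le e^{1/2}.
\]
The total variation distance is at most
$\frac12(e^{1/2}-1)^{1/2}<\frac12$, so $e_2\ge r$. \qed

\subsection{Averaging operators}

From now on the assumptions of Theorem~\ref{thm:main} hold, $n>2q$ is
a fixed even integer, and $h>0$ is small. Implicit constants do not
depend on $h$, nor on the parameters $\lambda,\beta,r,t$ below.

We use the standard semiclassical calculus \cite[Ch.~4, \S5.3]{Zw}.
Symbols $a(x,\xi)$ may depend on $h$, but they are bounded in
$C^\infty$ and supported in a fixed compact set. We put
$\Op_h(a)e^{i\alpha\cdot x}=a(x,h\alpha)e^{i\alpha\cdot x}$ for
$\alpha\in\Z^d$. An operator is \emph{negligible} if it is
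$O(h^\infty)$ between any two Sobolev spaces. The operators $\Op_h(a)$
are uniformly bounded on $L^2$, and they form a $*$-algebra modulo
negligible ones. The operator $\frac ih[\Op_h(a),\Op_h(b)]$ belongs to
this algebra and has symbol $\{a,b\}+O(h)$. If $a$ and $b$ have
disjoint supports, then $\Op_h(a)\Op_h(b)$ is negligible.

Fix the following smooth cut-offs with values in $[0,1]$.
\begin{itemize}
\item $\chi$ is radial, supported in $\{1/2\le\abs\xi\le2\}$ and equal
 to one near $\abs\xi=1$, and
 $\sum_{l\in\Z}\chi^2(2^{-l}\xi)=1$ for $\xi\ne0$.
\item $\tilde\chi=1$ near $\supp\chi$, with support in
 $\{1/3\le\abs\xi\le3\}$.
\item $\bar\chi=1$ on $\{1/4\le\abs\xi\le4\}$, with compact support in
 $\R^d\setminus\{0\}$.
\item $\zeta=1$ near $F$, $\tilde\zeta=1$ near $\supp\zeta$, and
 $\supp\tilde\zeta\subset U$.
\item For the lower bound, $\zeta_0=1$ on $F_0$ and
 $\supp\zeta_0\subset F$.
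\end{itemize}
The operators $Z=\tilde\chi(hD)\tilde\zeta$ and $Z_0=\chi(hD)\zeta_0$
are contractions of rank $O(h^{-d})$. Let $A_j$ be the self-adjoint
part of $h^{-1}\Op_h(p_j\bar\chi)$. As $p_j$ is real and homogeneous
of degree one, $(P_j-A_j)\zeta\chi(hD)$ and $(P_j-A_j)Z_0^*$ are
uniformly bounded on $L^2$. Put
\[
 \cE_h(v)=\sum_j\norm{A_jv}^2+h^{-2\gamma}\norm v^2 .
\]
Finally write $z=(x,\xi)$, $M_h(z)=M(x,\xi/h)$,
$\cU=U\times\{1/4<\abs\xi<4\}$, and
\[
 \cV(\lambda)=h^{-d}\int_\cU(1+M_h/\lambda)^{-n}\,dz .
\]
Since $M_h\lesssim1/h$ on $\cU$,
\begin{equation}\label{eq:absorb}
 h^{n-d}\lesssim\cV(\lambda)\qquad(\lambda\ge1).
\end{equation}

We have $M(x,\xi)\le M(x,t\xi)\le tM(x,\xi)$ for $t\ge1$, and $m\ge1$.
So along rays the integrand of $\Sigma_q$ is non-decreasing and grows
at most like $t^{2qm}$. It follows that $\Sigma_q(U,N)$ is of the
order of the integral over any shell $aN\le\abs\xi\le bN$ with fixed
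$0<a<b$. In particular
\begin{equation}\label{eq:shell}
 \Sigma_q(U,1/h)\asymp h^{-2qm-d}\int_\cU M_h^{-2q}\,dz,\qquad
 \sum_{2\le2^l\le CN}\Sigma_q(U,2^l)\lesssim\Sigma_q(U,N),
\end{equation}
and replacing $N$ by a constant multiple does not change the order.
The same holds for $F_0$.

If $k\ge2$, let $\fg$ be the free nilpotent Lie algebra of step $R$
with generators $\gen_1,\dots,\gen_k$, where $\gamma R\ge2n+3$. If
$k=1$, let $\fg=\R\gen_1$. The Baker--Campbell--Hausdorff product
$g\circ g'$ makes $\fg$ a group, with inverse $-g$ and with Lebesgue
measure as Haar measure. Choose a basis of iterated commutators
$\gen_I$, $I\in\mathcal B$, and write $g=\sum g_I\gen_I$. Let $iA_I$
be the corresponding commutator of the $iA_j$. Then $hA_I$ is a
self-adjoint element of our algebra, with a real principal symbol
equal to $p_I$ on $\cU$. In particular $\norm{A_I}\lesssim1/h$ for
every fixed word $I$. For $\psi\in C_c^\infty(\fg)$ define
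\[
 \pi_\lambda(g)=\exp\Bigl(i\sum_{I\in\mathcal B}
    \lambda^{-\abs I}g_IA_I\Bigr),\qquad
 G_\lambda(\psi)=\int_\fg\psi(g)\pi_\lambda(g)\,dg .
\]
We write $*$ for the group convolution, and
$\psi^*(g)=\overline{\psi(-g)}$.

\begin{lemma}\label{lem:average}
Fix $\psi\in C_c^\infty(\fg)$. Uniformly in $\lambda\ge h^{-\gamma}$,
\begin{enumerate}
\item[(i)] $\norm{G_\lambda(\psi)^*G_\lambda(\psi)
   -G_\lambda(\psi^**\psi)}\lesssim h^{n}$;
\item[(ii)] $\norm{A_{j_1}\cdots A_{j_l}G_\lambda(\psi)}
   \lesssim\lambda^l$ for $l\le n$;
\item[(iii)] if $\int\psi=1$, then
 $\norm{v-G_\lambda(\psi)v}\lesssim
   \lambda^{-1}\cE_h(v)^{1/2}+h\norm v$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that, for $g,g'$ in a bounded set,
\begin{equation}\label{eq:bch}
 \norm{\pi_\lambda(g)\pi_\lambda(g')-\pi_\lambda(g\circ g')}
 \lesssim h^{2n+2}.
\end{equation}
For $k=1$ the left side vanishes. For $k\ge2$ put
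$\varepsilon=1/\lambda$, and write the three unitaries as
$e^a,e^b,e^c$. Here $a,b,c$ are skew-adjoint polynomials in
$\varepsilon$ without constant term. The unitary
$K(\varepsilon)=e^ae^be^{-c}$ satisfies
\[
 K'K^{-1}=\int_0^1\bigl(\Ad(e^{ta})a'+\Ad(e^ae^{tb})b'
    -\Ad(e^ae^be^{-tc})c'\bigr)\,dt .
\]
Since conjugation by a unitary preserves norms, Taylor's formula gives
\[
 \Bigl\lVert\Ad(e^a)B-\sum_{l<R}\frac{\ad_a^lB}{l!}\Bigr\rVert
 \le\frac{\norm{\ad_a^RB}}{R!}.
\]
Apply this to each conjugation, starting from the innermost one. Only
iterated commutators of the $A_j$ of bounded length occur, and each of
them is $O(1/h)$. Hence $K'K^{-1}$ is a polynomial in $\varepsilon$ of
degree less than $R$, plus $O(\varepsilon^R/h)$. The polynomial is
zero, because for fixed $h$ the Baker--Campbell--Hausdorff formula
gives $K=1+O(\varepsilon^{R+1})$. Integration yields
$\norm{K-1}\lesssim\varepsilon^{R+1}/h\le h^{\gamma R-1}$, which
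proves \eqref{eq:bch}.

Assertion (i) follows by integrating \eqref{eq:bch}. For (ii) apply
\eqref{eq:bch} with $g=t\gen_j$ to get
\[
 e^{itA_j/\lambda}G_\lambda(\psi)
 =G_\lambda\bigl(\psi((-t\gen_j)\circ\cdot\,)\bigr)+O(h^{2n+2}).
\]
Subtract $G_\lambda(\psi)$, divide by $t$ and take $t=h^{n+2}$. This
gives $i\lambda^{-1}A_jG_\lambda(\psi)=G_\lambda(\psi_j)+O(h^n)$,
where $\psi_j\in C_c^\infty(\fg)$ is a derivative of $\psi$. Now
iterate, using $\norm{A_j}\lesssim1/h$ on the remainders.

Every $g$ in a bounded set is a product of a bounded number of
elements $t\gen_j$ with bounded $t$, see \cite[Lemma~1.40]{FS}. So
(iii) follows from \eqref{eq:bch} and
$\norm{v-e^{itA_j/\lambda}v}\le\abs t\lambda^{-1}\norm{A_jv}$.
\end{proof}

\subsection{A trace formula}

For $z\in\cU$ let
$y_\lambda(z)=(h^{-1}\lambda^{-\abs I}p_I(z))_{I\in\mathcal B}$. Each
$p_I$ is homogeneous of degree one, and those occurring in $M$ are
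linear combinations of basis brackets of the same length. Hence, for
$\lambda\ge h^{-\gamma}$ and $0<c\le1$,
\begin{equation}\label{eq:yM}
 1+M_h/\lambda\lesssim1+\abs{y_\lambda},\qquad\text{and}\qquad
 M_h\le c\lambda\ \Longrightarrow\ \abs{y_\lambda}\lesssim c .
\end{equation}
In the second assertion the words with $\gamma\abs I>1$ are covered by
$h^{-1}\le h^{-\gamma\abs I}\lesssim M_h^{\abs I}$. Let
$\hat\psi(y)=\int\psi(g)e^{ig\cdot y}dg$.

\begin{lemma}\label{lem:trace}
Let $(Z',a_0)$ be either $(Z,\tilde\zeta^2\tilde\chi^2)$ or
$(Z_0,\zeta_0^2\chi^2)$. For $\psi\in C_c^\infty(\fg)$ there is
$\lambda_0\ge1$ such that, for
$\lambda\ge\max\{\lambda_0,h^{-\gamma}\}$,
\[
 \Bigl\lvert\tr\bigl(Z'^*G_\lambda(\psi)Z'\bigr)
  -(2\pi h)^{-d}\int_\cU\hat\psi(y_\lambda)\,a_0\,dz\Bigr\rvert
 \lesssim(\lambda^{-1}+h)\,\cV(\lambda).
\]
In particular, by \eqref{eq:yM}, the trace is $O(\cV(\lambda))$.
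\end{lemma}

\begin{proof}
Up to a negligible operator, $Z'Z'^*=\Op_h(a)$, where $a=a_0+O(h)$ is
supported in a compact subset of $\cU$. For small
$\theta\in\R^{\mathcal B}$ let $A_\theta=\sum\theta_IA_I$, and let
$p_\theta$ be the principal symbol of $hA_\theta$. It is real,
compactly supported and linear in $\theta$. Let $S(t,x,\xi)$,
$0\le t\le1$, solve
\[
 \partial_tS=p_\theta(x,\xi+\partial_xS),\qquad S|_{t=0}=0 .
\]
The solution is smooth in all variables, including $\theta$, and it
vanishes for $\theta=0$. Put $S_1=S|_{t=1}$. The WKB construction of
the propagator \cite[\S10.2]{Zw} gives, for any prescribed $L$,
\[
 e^{iA_\theta}\Op_h(a)=\Op_h(e^{iS_1/h}a_\theta)+O(h^L)
\]
in trace norm. The amplitude $a_\theta$ is a finite sum of solutions
of transport equations. It is bounded in $C^\infty$ as a function of
$(\theta,z)$, it is supported within distance $O(\abs\theta)$ of
$\supp a$, and it equals $a$ for $\theta=0$.

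The trace of $\Op_h(c)$ is
$(2\pi)^{-d}\sum_\alpha\int c(x,h\alpha)\,dx$. Apply Poisson
summation. Since $\abs{\partial_\xi S_1}\le1$, the terms with non-zero
index have non-stationary phase, and they add up to $O(h^\infty)$.
Thus
\begin{equation}\label{eq:wkb}
 \tr(Z'^*e^{iA_\theta}Z')
 =(2\pi h)^{-d}\int e^{iS_1/h}a_\theta\,dz+O(h^L).
\end{equation}

Stationary phase is not available here, since $p_\theta$ may have
arbitrary critical points. Instead we show that a change of variables
turns $S_1$ into $p_\theta$. The function $\omega=\partial_xS$
satisfies
\[
 \partial_t\omega=(\partial_xp_\theta)(x,\xi+\omega)
   +(\partial_x^2S)\,(\partial_\xi p_\theta)(x,\xi+\omega).
\]
By Taylor's formula the right side is
$B_1\nabla p_\theta(z)+B_2\omega$, where the matrices $B_1,B_2$ are
smooth in $(t,z,\theta)$. Solving this linear equation with
$\omega|_{t=0}=0$ gives $\omega=B_3\nabla p_\theta(z)$, with $B_3$
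smooth. A second order expansion now yields
\[
 S_1(z)=\int_0^1p_\theta(x,\xi+\omega)\,dt
 =p_\theta(z)+\scalar{B\nabla p_\theta(z)}{\nabla p_\theta(z)},
\]
where $B(z,\theta)$ is bounded together with all its derivatives.
Write
\[
 p_\theta(z+v)=p_\theta(z)+\nabla p_\theta(z)\cdot v
   +\scalar{E_\theta(z,v)v}{v},
\]
with $E_\theta$ smooth and linear in $\theta$. For small $\theta$ the
contraction principle gives a smooth bounded matrix solution
$C(z,\theta)$ of
\[
 C+C^{\top}E_\theta(z,C\nabla p_\theta(z))\,C=B .
\]
The map $\kappa_\theta(z)=z+C\nabla p_\theta(z)$ then satisfies
$S_1=p_\theta\circ\kappa_\theta$. It is the identity for large
$\abs\xi$, and $O(\abs\theta)$-close to the identity in $C^1$, so it
is a diffeomorphism. Now \eqref{eq:wkb} becomes
\[
 \tr(Z'^*e^{iA_\theta}Z')
 =(2\pi h)^{-d}\int_\cU e^{ip_\theta(z)/h}\,b(\theta,z)\,dz+O(h^L),
\]
where $b$ is bounded in $C^\infty$ and $b(0,\cdot)=a$.

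Substitute $\theta_I=\lambda^{-\abs I}g_I$, which is small on
$\supp\psi$ if $\lambda\ge\lambda_0$. The phase becomes
$g\cdot y_\lambda(z)$. Multiply by $\psi(g)$ and integrate. The
function $g\mapsto\psi(g)(b(\theta,z)-a_0(z))$ is
$O(\lambda^{-1}+h)$ in $C^n$, so its Fourier transform at $y_\lambda$
is $O((\lambda^{-1}+h)(1+\abs{y_\lambda})^{-n})$. The lemma follows
from \eqref{eq:yM} and \eqref{eq:absorb}, with $L=n+1$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $\nu_h(\lambda)$ be the largest dimension of a subspace of $L^2$
on which
\[
 \lambda^{-2}\cE_h(v)+16\norm{v-Zv}^2\le\norm v^2 .
\]
Then $\nu_h(\lambda)\lesssim\cV(\lambda)$ for all $\lambda>0$ and all
small $h$.
\end{lemma}

\begin{proof}
If $\lambda<h^{-\gamma}$, then $\nu_h(\lambda)=0$. Otherwise fix
$\psi\ge0$ with $\int\psi=1$, and let $G=G_{C\lambda}(\psi)$ with a
large constant $C$. On the subspace we have
$\norm{v-Zv}\le\norm v/4$ and, by Lemma~\ref{lem:average}(iii),
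$\norm{v-Gv}\le\norm v/4$. Since $\norm G\le1$, this implies
$\norm{GZv}\ge\norm v/2$. By Lemmas~\ref{lem:average}(i) and
\ref{lem:trace},
\[
 \nu_h(\lambda)\le4\tr(Z^*G^*GZ)
 \lesssim\cV(C\lambda)+h^{n-d}\lesssim\cV(\lambda).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Both bounds start from
\begin{equation}\label{eq:layer}
 \rho_q^{2q}(r)=2q\int_0^\infty
   \#\{j:w_j(r)>t^{-2}\}\,\frac{dt}{t^{2q+1}} .
\end{equation}

\emph{Upper bound.} Let $N=r^{-1/s}$, $h_l=2^{-l}$ and
$\chi_l=\chi(h_lD)$. Let $Z_l$ be the operator $Z$ for $h=h_l$. For
$f\in V$ and $l>l_0$ put $v_l=\zeta\chi_lf$, and let
$v_*=(1-\sum_{l>l_0}\chi_l^2)^{1/2}f$. Both $(1-\zeta)\chi_lf$ and
$v_l-Z_lv_l$ are $O(h_l^\infty)\norm f$. So we can fix $l_0$ such that
Lemma~\ref{lem:count} applies for $l>l_0$, and
\[
 \sum_{l>l_0}\bigl(\norm{\chi_lf}^2-\norm{v_l}^2\bigr)
   \le\tfrac18\norm f^2,\qquad
 16\sum_{l>l_0}\norm{v_l-Z_lv_l}^2\le\tfrac18\norm f^2 .
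\]
The element $v_*$ lies in a fixed finite-dimensional space.

The operator $A_j\zeta\chi(hD)-\zeta\chi(hD)P_j$ is uniformly bounded
on $L^2$. It becomes negligible when multiplied on the right by
$1-\bar\chi(hD)$. Hence
\[
 \norm{A_jv_l}\lesssim\norm{\chi_lP_jf}+\norm{\bar\chi(h_lD)f}
   +h_l\norm f_{-m}.
\]
Summing over $l$ and using \eqref{eq:type}, we obtain
\begin{equation}\label{eq:LP}
 \norm{v_*}^2+\sum_{l>l_0}h_l^{2m}\cE_{h_l}(v_l)\le C_1\norm{Tf}^2 .
\end{equation}

Now let $E\subset V$ be a subspace on which
$b_r(f)>t^{-2}\norm{Tf}^2$ for $f\ne0$. On $E$ we have
$\norm{Tf}\le t\norm f$ and $\norm f_s\le N^s\norm f$. By the latter,
$\sum_{l>l_1}\norm{\chi_lf}^2\le\norm f^2/8$ for some $l_1$ with
$2^{l_1}\asymp N$. With sums over $l_0<l\le l_1$, every non-zero
$f\in E$ satisfies
\begin{multline*}
 \frac{\norm{v_*}^2+\sum h_l^{2m}\cE_{h_l}(v_l)}{2C_1t^2}
   +16\sum\norm{v_l-Z_lv_l}^2\\
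 \le\tfrac58\norm f^2<\tfrac34\norm f^2
 \le\norm{v_*}^2+\sum\norm{v_l}^2 .
\end{multline*}
So $f\mapsto(v_*,(v_l))$ embeds $E$ into a subspace on which an
orthogonal sum of Hermitian forms is negative definite. The negative
index is additive under orthogonal sums, and therefore
\[
 \dim E\le C\,\mathbf 1_{\{2C_1t^2>1\}}
   +\sum_{l_0<l\le l_1}\nu_{h_l}\bigl(\sqrt{2C_1}\,t\,h_l^{-m}\bigr).
\]
Since $n>2q$, we have
$\int_0^\infty\cV(\lambda)\lambda^{-2q-1}d\lambda
\asymp h^{-d}\int_\cU M_h^{-2q}dz$. Now \eqref{eq:layer},
Lemma~\ref{lem:count} and \eqref{eq:shell} give
\[
 \rho_q^{2q}(r)\lesssim1+\sum_{l_0<l\le l_1}\Sigma_q(U,2^l)
 \lesssim\Sigma_q(U,N).
\]

\emph{Lower bound.} Fix an even $\psi\in C_c^\infty(\fg)$ with
$\psi\ge0$, $\int\psi=1$ and $\hat\psi\ge0$, for instance the
Euclidean convolution square of an even bump function. Then
\[
 B_\lambda=Z_0^*G_\lambda(\psi)Z_0
\]
is a self-adjoint contraction of rank $O(h^{-d})$, with range in $V$.
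We show that its trace is large, and then that a fixed part of the
trace comes from eigenvalues bounded away from zero.

Put $\lambda_1=h^{-\gamma}$ if $\gamma>0$. If $\gamma=0$, let
$\lambda_1\ge\lambda_0$ be a constant, to be chosen below. Let $\mu$
be the measure $\lambda^{-2q-1}d\lambda$ on $[\lambda_1,\infty)$, and
\[
 J=h^{-d}\int_\cU(\lambda_1+M_h)^{-2q}\,dz .
\]
Define $J_0$ in the same way, with $\cU$ replaced by
$\cU_0=F_0\times\{\chi=1\}$. We claim that $J_0\gtrsim J$, with a
constant independent of $\lambda_1$. For $\gamma>0$ we have
$\lambda_1+M_h\asymp M_h$. For $\gamma=0$, where $k=1$, we have
\[
 \lambda_1M_{\lambda_1h}\le\lambda_1+M_h\le2\lambda_1M_{\lambda_1h}.
\]
In both cases the claim follows for small $h$ from
\eqref{eq:interior} and \eqref{eq:shell}. Direct integration also
gives, uniformly in $\lambda_1$,
\begin{equation}\label{eq:Vint}
 \int\cV(a\lambda)\,d\mu(\lambda)\lesssim a^{2q}J\qquad(a\ge1).
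\end{equation}

By Lemma~\ref{lem:trace} and the second part of \eqref{eq:yM}, there
are $c,C>0$ with
\[
 \tr B_\lambda\ge c\,h^{-d}\,
   \abs{\{z\in\cU_0:M_h\le c\lambda\}}
   -C(\lambda_1^{-1}+h)\cV(\lambda),\qquad\lambda\ge\lambda_1 .
\]
The $\mu$-integral of the first term is at least a constant times
$J_0$. That of the second is $O((\lambda_1^{-1}+h)J)$. We fix
$\lambda_1$ large if $\gamma=0$, and obtain for small $h$
\begin{equation}\label{eq:tracelow}
 \int\tr B_\lambda\,d\mu(\lambda)\ge c_1J .
\end{equation}

For $0<\beta<1$ let $E_{\lambda,\beta}$ be the span of the
eigenvectors of $B_\lambda$ with eigenvalues larger than $\beta$. Then
$\tr B_\lambda\le\int_0^1\dim E_{\lambda,\beta}\,d\beta$. A unit
vector $u\in E_{\lambda,\beta}$ can be written as $u=B_\lambda u'$
with $\norm{u'}\le1/\beta$. The iterated commutators of the $A_j$ with
$Z_0^*$ are uniformly bounded, so Lemma~\ref{lem:average}(ii) gives
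\begin{equation}\label{eq:smooth}
 \norm{A_{j_1}\cdots A_{j_l}u}\lesssim\lambda^l/\beta,\qquad l\le n .
\end{equation}
With $\mathcal L=\sum A_j^2$, Jensen's inequality yields
\[
 \scalar{\mathcal Lu}{u}\le\norm{\mathcal L^{n/2}u}^{2/n}
 \lesssim\lambda^2\beta^{-2/n}.
\]
Moreover $(1-Z)Z_0^*$ is negligible, so $16\norm{u-Zu}^2\le1/2$ if
$\beta\ge h^{n+1}$. For such $\beta$ we conclude that
$\dim E_{\lambda,\beta}\le\nu_h(C\lambda\beta^{-1/n})$. By
Lemma~\ref{lem:count} and \eqref{eq:Vint},
\[
 \int\dim E_{\lambda,\beta}\,d\mu(\lambda)\lesssim\beta^{-2q/n}J .
\]
The function $\beta^{-2q/n}$ is integrable at zero. The range
$\beta<h^{n+1}$ contributes $O(h^{n+1-d})=O(h\cV(\lambda))$ to
$\int_0^1\dim E_{\lambda,\beta}\,d\beta$. Hence there is a constant
$\beta_0>0$ such that the range $\beta<\beta_0$ accounts for at most
$c_1J/2$ in \eqref{eq:tracelow}. It follows that
\begin{equation}\label{eq:dimlow}
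 \int\dim E_{\lambda,\beta_0}\,d\mu(\lambda)\ge c_1J/2 .
\end{equation}

The operators $(1-\bar\chi(hD))Z_0^*$ and $(1-\bar\chi(hD))P_jZ_0^*$
are negligible, and $(P_j-A_j)Z_0^*$ is bounded. Together with
\eqref{eq:smooth}, this shows that unit vectors
$u\in E_{\lambda,\beta_0}$ satisfy
\[
 \norm u_s\lesssim h^{-s},\qquad
 \norm{P_ju}_{-m}\lesssim h^m\lambda,\qquad
 \norm u_{\gamma-m}\lesssim h^{m-\gamma}\le h^m\lambda .
\]
By \eqref{eq:type} there are constants $c_2,C_2$ such that, for
$r=c_2h^s$ and $t=C_2h^m\lambda$, we have
$b_r(u)>2t^{-2}\norm{Tu}^2$ for these $u$. So at least
$\dim E_{\lambda,\beta_0}$ of the $w_j(r)$ exceed $t^{-2}$. Now
\eqref{eq:layer}, \eqref{eq:dimlow} and \eqref{eq:shell} give
\[
 \rho_q^{2q}(r)\gtrsim h^{-2qm}J\asymp\Sigma_q(U,r^{-1/s}).
\]
Finally, only small $r$ matter in $\Phi_q(\sigma)$ as $\sigma\to0$, so
\eqref{eq:rates} follows from Theorem~\ref{thm:abstract}. \qed

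\begin{remark}\label{rem:det}
The deterministic error can often be read off as well. With
$N=r^{-1/s}$ we have, for $T$ of type $(m,\gamma)$ and $q<\infty$,
\[
 \rho_{q+1}^{2q+2}(r)/\rho_q^{2q}(r)\le\rho_\infty^2(r)
 \lesssim N^{2(m-\gamma)} .
\]
The first inequality holds for any finite sequence. The second follows
from
$\norm f^2\le N^{-2s}\norm f_s^2+N^{2(m-\gamma)}\norm f_{\gamma-m}^2$.
\end{remark}

\begin{proof}[Proof of the corollary]
Choose $U$ so small that $dp_1\ne0$ at all zeros over $\overline U$.
Let $F_0$ be a small closed ball in the interior of $F$, centred at
the base point of a zero. At a zero the radial derivative of $p_1$
vanishes, so the restriction of $p_1$ to $\abs\xi=1$ has a simple zero
there too. Hence, for small $t$, the set $\{\abs{p_1}\le t\}$ has
measure of order $t$, both in $U\times S^{d-1}$ and in
$F_0\times S^{d-1}$. For both sets and all $q\ge1$ this gives
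$\Sigma_q\asymp N^{2qm+d-1}$. Theorem~\ref{thm:main} yields $e_1$ and
$e_2$. Remark~\ref{rem:det} gives $\rho_\infty^2\asymp N^{2m}$, and
Theorem~\ref{thm:abstract} yields $e_\infty$.
\end{proof}

\section{Discussion and examples}\label{sec:examples}

When $\Theta$ is aligned with the singular system of $T$,
Theorem~\ref{thm:abstract} reduces, up to constants, to \cite{DM} for
estimation and to \cite{LLM} for testing; see also \cite{ISS}. The use
of a hard rectangular subproblem is due to \cite{DLM}, and quadratic
tests and random sign priors are standard in signal detection. For
general ellipsoids the case $q=\infty$ is classical \cite{MM}. The
estimation error has been characterized by matrix optimization
problems, up to logarithmic factors in \cite{JN} and up to a constant
in \cite{PWX}. Theorem~\ref{thm:abstract} adds the testing problem,
and it turns all three problems into the same count of eigenvalues.

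Explicit rates on Sobolev balls usually rest on a two-sided estimate
$\norm{Tf}\asymp\norm f_{-a}$, as in \cite{MR}. Zeros have been
treated for convolution operators, see \cite{JR,BG}. The recent study
\cite{AB} obtains phase space formulas for the minimax risk under
direct observation, on classes defined by a hypoelliptic operator. We
know of no earlier general formula for non-elliptic forward operators
with variable coefficients.

The tools for Theorem~\ref{thm:main} come from spectral theory.
Eigenvalue counts for subelliptic operators go back to \cite{FP},
among others. Weights of the form $\sum\abs{p_I}^{1/\abs I}$ appear in
the work of Helffer and Nourrigat, and they are used for eigenvalue
counts in \cite{LMN}. Weyl laws at degenerate critical levels are
studied in \cite{Zi}. The passage to a free nilpotent group follows
\cite{RS}. Lemma~\ref{lem:trace} is modelled on Kirillov's character
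formula, and the change of variables in its proof is a form of
Tougeron's lemma \cite{To}.

\medskip

Table~\ref{tab:rates} lists some cases. There $a=m-1$ is the degree of
smoothing away from the zeros. In rows two to five we assume that the
$p_j$ have a common zero over the interior of $F$, and that
$dp_1,\dots,dp_k$ are linearly independent at all common zeros over
$F$. Then, over a small $U$ and a suitable $F_0$ alike,
\[
 \Sigma_q\asymp N^{2qa+d}\int_0^1(N^{\gamma-1}+t)^{-2q}\,t^{k-1}\,dt .
\]
The last row is the Martinet system. Here $d=3$, $\gamma=1/3$, the set
$F$ is a small ball around the origin, and near $F$ we have
$p_1=\xi_1$ and $p_2=\xi_2+x_1^2\xi_3$. The bracket
$\{p_1,p_2\}=2x_1\xi_3$ now enters the result. For $q>1$, integrating
over $\xi$ gives
\[
 \Sigma_q\asymp N^{2qm+1}\int_0^1(Nx_1+N^{2/3})^{1-q}\,dx_1 .
\]
So $\Sigma_2\asymp N^{4m}\log N$, whereas omitting the bracket would
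give $N^{4m+1/3}$. In every row the last column follows from
Remark~\ref{rem:det} with a large $q$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l|l}
\hline
 & estimation, $\rho_1^2$ & testing, $\rho_2^2$
 & deterministic, $\rho_\infty^2$\\ \hline
elliptic, $\gamma=1$ & $N^{2a+d}$ & $N^{2a+d/2}$ & $N^{2a}$\\
$k=1$, $\gamma=0$ & $N^{2a+d+1}$ & $N^{2a+d/2+3/2}$ & $N^{2a+2}$\\
$k=2$, $\gamma=1/2$ & $N^{2a+d}\log N$ & $N^{2a+d/2+1/2}$
 & $N^{2a+1}$\\
$k=3$, $\gamma=1/2$ & $N^{2a+d}$ & $N^{2a+d/2+1/4}$ & $N^{2a+1}$\\
$k\ge5$, $\gamma=1/2$ & $N^{2a+d}$ & $N^{2a+d/2}$ & $N^{2a+1}$\\
Martinet, $d=3$ & $N^{2a+3}\log N$ & $N^{2a+2}\sqrt{\log N}$
 & $N^{2a+4/3}$\\ \hline
\end{tabular}
\vspace*{.5\baselineskip}
\caption{\small Orders of $\rho_q^2(N^{-s})$. An entry $N^{2b}\log^cN$
corresponds to the rate
$e_q\asymp(\sigma^2\log^c(1/\sigma))^{s/(2s+2b)}$.}
\label{tab:rates}
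\end{table}

As an application we consider the linearized Darcy problem. Let
$\Omega\subset\R^d$, $d\ge2$, be a smooth bounded domain, which after
scaling we regard as a subset of $\Td$. Let $c_0>0$ be smooth on
$\overline\Omega$, and let $u$ solve a Dirichlet problem for
$L=\dv(c_0\nabla\,\cdot\,)$ with smooth data. The derivative of the
solution with respect to the coefficient, in the direction $f$, is
\[
 Tf=-L^{-1}\dv(f\nabla u)\in Y=L^2(\Omega),
\]
where $L^{-1}$ has zero boundary values. Let $F\subset\Omega$ be
compact with non-empty interior, and assume $\nabla u\ne0$ on $F$.

We check that $T$ is of type $(2,0)$ with $p_1=\nabla u\cdot\xi$. Put
$Pf=\dv(f\nabla u)$, where $u$ is extended smoothly to $\Td$, and
$P_1=-iP$. The operator $L\colon H^2\cap H_0^1\to L^2$ is an
isomorphism, and $Pf$ is supported in $F$. By duality,
$\norm{Tf}\asymp\norm{Pf}_{-2}$. It remains to show that
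\begin{equation}\label{eq:darcy}
 \norm f_{-2}\lesssim\norm{Pf}_{-2},\qquad f\in V.
\end{equation}
Let $b$ be smooth and positive on $\Td$, and equal to
$\abs{\nabla u}^2$ near $F$. For $f=e^{\tau u}v$ we have
$Pf=e^{\tau u}(P+\tau b)v$. Equip $H^{-2}$ with the equivalent norm
$\norm{(1-\varepsilon^2\Delta)^{-1}v}$. On $L^2$ we have
\[
 (1-\varepsilon^2\Delta)^{-1}\,b\,(1-\varepsilon^2\Delta)
 =b+O(\varepsilon),
\]
so multiplication by $b$ is coercive in this norm for a small fixed
$\varepsilon$. The real part of $P$ is bounded, because its principal
symbol is imaginary. Hence $P+\tau b$ is coercive for large $\tau$,
which proves \eqref{eq:darcy}.

The symbol $p_1$ vanishes exactly for $\xi\perp\nabla u$, and
$\partial_\xi p_1\ne0$ over $F$. By the corollary, for every $s>0$,
\[
 e_1\asymp\sigma^{\frac{2s}{2s+d+3}},\qquad
 e_2\asymp\sigma^{\frac{4s}{4s+d+7}},\qquad
 e_\infty\asymp\sigma^{\frac{s}{s+2}} .
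\]
The Sobolev estimates
$\norm f_{-2}\lesssim\norm{Tf}\lesssim\norm f_{-1}$ alone only place
the denominator for $e_1$ between $2s+d+2$ and $2s+d+4$. Upper bounds
for the nonlinear problem are given in \cite{NGW}, and linear
functionals are studied in \cite{LCH}. Our statement concerns the
linearization only.

Suppose next that $k\ge3$ solutions $u_1,\dots,u_k$ are observed.
Assume that at each point of $F$ their gradients are linearly
independent, and that the Lie brackets of these vector fields of
length at most $l$ span $\R^d$. By \cite{RS},
\[
 \norm v_{1/l}\lesssim\sum_j\norm{\nabla u_j\cdot\nabla v}+\norm v
\]
for $v$ supported near $F$. Apply this to $v=\zeta(1-\Delta)^{-1}f$.
Together with \eqref{eq:darcy}, it shows that the joint operator is of
type $(2,1/l)$. We have $\sum_j\abs{p_j}\le M\lesssim\abs\xi$ for
$\abs\xi\ge1$, and $(\sum_jp_j^2)^{-1}$ is integrable over the unit
sphere, uniformly near $F$, since $k\ge3$. Hence
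$\Sigma_1\asymp N^{d+2}$ over both $U$ and $F_0$, and
$e_1\asymp\sigma^{2s/(2s+d+2)}$. Thus three such experiments give the
elliptic estimation rate in any dimension $d\ge3$, although
ellipticity itself requires at least $d$ experiments.

Theorem~\ref{thm:main} does not cover operators which lose more than
one derivative at the zeros, as in limited angle tomography. Systems
of type $(m,0)$ with $k\ge2$ are covered only approximately. For every
small $\gamma>0$, the norm $\norm{Tf}$ lies between the norms of types
$(m+\gamma,\gamma)$ and $(m,\gamma)$. Under \eqref{eq:interior} this
determines $\rho_q$ up to a factor $N^\gamma$.

Ding and Math\'e recommend separating the ill-posedness of an operator
from that of the statistical problem. The table shows that one more
distinction is needed without ellipticity. On the same Sobolev ball,
one operator can have three different degrees of ill-posedness, for
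estimation, for testing and for deterministic recovery.

\end{document}
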